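# How Many Constraints Certify B-Stationarity in Degenerate Non-Linear Optimization Models?

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we ask how many constraints of a degenerate non-linear program must be kept for a B-stationary point to remain B-stationary. Here B-stationarity is defined through the linearized cone, and no constraint qualification is assumed. We compute the worst case exactly in terms of the number $n$ of variables. It is $2^{n-1}+n-1$ for inequalities together with complementarity or kink constraints, and it is $\lfloor e\,n!\rfloor-1$ as soon as vanishing constraints are allowed. Both values come from sharp Helly-type theorems. We also determine which finite unions of planar polyhedral cones admit such a bound. As an application, B-stationarity can be tested with fewer than $2\cdot n!$ linear programs, whatever the number of constraints. Under the Exponential Time Hypothesis, no test for vanishing constraints runs in time $2^{o(n\log n)}$ times a polynomial in the input size, whereas a factor $2^n$ suffices for the other families. Finally, we show that local minimizers of the Kanzow–Schwartz regularized problems admit no such bound, even for $n=2$.

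**2010 MSC:** 90C30, 90C33, 90C60, 52A35.

**Keywords:** Non-Linear Programming; MPCC; MPVC; Kink Constraint; B-Stationarity; Helly Number.

## 1 Introduction

We consider the model
$$
\min_{x\in\mathbb R^n} f(x)\quad\text{s.t.}\quad g_i(x)\le 0\ \ (1\le i\le p),\qquad F_i(x):=(G_i(x),H_i(x))\in C_i\ \ (p<i\le p+q),
\tag{1}
$$
where all functions are real valued and continuously differentiable. Each $C_i$ is one of the cones
$$
\begin{aligned}
C_{CC}&:=\{(a,b)\mid a\ge0,\ b\ge0,\ ab=0\}, & C_{VC}&:=\{(a,b)\mid b\ge0,\ ab\le0\},\\
C_{KC}&:=\{(a,b)\mid b\ge0,\ ab=0\}, & C_{XC}&:=\{(a,b)\mid ab=0\}.
\end{aligned}
$$
They describe complementarity, vanishing, kink and cross constraints. By a *constraint* we mean one inequality or one pair.

Migot, Dussault and Haddou [15] gathered the first three families in a single model, and mention the fourth in a remark. They give one regularization theory for the three families, with M-stationarity as its target. Their analysis uses the fact that multipliers can be supported on linearly independent gradients [15, Remark 3]. In particular, an M-stationary point stays M-stationary when all but $n$ well-chosen constraints are deleted.

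M-stationarity does not exclude descent directions. The condition that does is B-stationarity [16], which is usually checked through up to $2^q$ linear programs, one for each branch; see [11] for a recent method. This suggests two questions. Is B-stationarity also decided by a number of constraints that depends only on $n$? Is this number the same for all the families?

We show that the answers are yes and no. Table 1 gives the exact values (Theorem 4.1).

| Constraints allowed | Constraints needed in the worst case | $n=2$ | $n=3$ | $n=4$ | $n=5$ |
|---|---|---|---|---|---|
| inequalities only | $n$ | 2 | 3 | 4 | 5 |
| also complementarity, kink or cross | $2^{n-1}+n-1$ | 3 | 6 | 11 | 20 |
| also vanishing | $\lfloor e\,n!\rfloor-1$ | 4 | 15 | 64 | 325 |

*Table 1: Size of the smallest certificate of B-stationarity. The first line is classical.*

The link between optimality certificates and Helly numbers is well known [2, 4, 5]. In the results of Doignon [9] and of Averkov and Weismantel [3], the constraints are convex and the non-convexity lies in a fixed ground set, such as a lattice. In (1), every constraint brings its own non-convexity. Polynomial equations without inequalities are treated in [8]. General Helly theorems for non-convex sets, such as [10], assume that intersections have bounded topological complexity. This assumption fails for vanishing constraints already in the plane (Remark 1). We are not aware of an earlier bound for this family, nor of the exact value in the second line of the table.

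The gap between the last two lines is also computational. B-stationarity can be tested in time $n!\,L^{O(1)}$, where $L$ is the size of the rational first-order data, and in time $2^nL^{O(1)}$ if there is no vanishing constraint. Under the Exponential Time Hypothesis (ETH), both exponents have the right order. It is known that the usual way of casting vanishing constraints as complementarity constraints has drawbacks [1]. We obtain a limitation on all efficient ways of doing so: under ETH, none preserves B-stationarity with $o(n\log n)$ variables. Parameterized stationarity tests have been studied for piecewise affine functions in [17].

Section 3 contains the two Helly-type theorems. Section 4 applies them to B-stationarity, to global optimality with convex data and to other planar cones. Section 5 deals with algorithms and with the regularized problems.

## 2 Preliminaries

Let $x^*$ be feasible for (1), and let $\mathcal I^{00}:=\{i>p\mid F_i(x^*)=0\}$ be the set of biactive pairs. We linearize each constraint separately. For $i\le p$, we set $S_i:=\{d\mid\nabla g_i(x^*)^Td\le0\}$ if $g_i(x^*)=0$, and $S_i:=\mathbb R^n$ otherwise. For $i>p$, we set
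$$
S_i:=\{d\mid F_i'(x^*)d\in\mathcal T_{C_i}(F_i(x^*))\},
$$
where $\mathcal T$ denotes the tangent cone. This tangent cone is $C_i$ itself if $i\in\mathcal I^{00}$. Otherwise it is a line, a half-plane or the plane. Hence $S_i$ is a convex polyhedral cone for every $i\notin\mathcal I^{00}$.

**Definition 2.1.** *A set $J\subset\{1,\dots,p+q\}$ is a* certificate *at $x^*$ if $\nabla f(x^*)^Td\ge0$ for all $d\in\bigcap_{i\in J}S_i$. The point $x^*$ is* B-stationary *if $\{1,\dots,p+q\}$ is a certificate.*

Thus $J$ is a certificate when $x^*$ is B-stationary for the problem that keeps only the constraints in $J$. If all the data are affine, B-stationarity is the same as local minimality.

If $\nabla f(x^*)=0$, the empty set is a certificate. Otherwise $A_f:=\{d\mid\nabla f(x^*)^Td=-1\}$ is an affine space of dimension $n-1$. Since the $S_i$ are cones,
$$
J\text{ is a certificate}\iff A_f\cap\bigcap_{i\in J}S_i=\emptyset .
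\tag{2}
$$

All our examples are built in the following way. Take a system of constraints with affine data in $y\in\mathbb R^{n-1}$. Its *homogenization* is the problem in $(y,\tau)\in\mathbb R^n$ obtained by multiplying every constant term by $\tau$ and taking $f=-\tau$.

**Lemma 2.2.** *The origin is feasible for the homogenization. The certificates at the origin are exactly the subsystems of the original system that have no solution.*

*Proof.* All the functions are linear and vanish at the origin. So $S_i$ is the feasible set of the $i$-th constraint, and $A_f=\{\tau=1\}$. The claim follows from (2). □

We use Helly's theorem in its usual form: a finite family of convex subsets of a $k$-dimensional affine space with empty intersection has a subfamily of at most $k+1$ members with empty intersection.

Finally, we define
$$
v(1):=1,\qquad v(n):=n\,(1+v(n-1)).
$$
By induction, $v(n)=\sum_{k=0}^{n-1}n!/k!$. Since $0<\sum_{k>n}n!/k!<1$, this gives $v(n)=\lfloor e\,n!\rfloor-1$.

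## 3 Helly Numbers of Degenerate Constraints

### 3.1 Vanishing constraints

The set described by a vanishing constraint is convex up to a piece of lower dimension. The next definition asks for this property on every affine subspace.

**Definition 3.1.** *Let $\ell\ge1$. A set $S\subset\mathbb R^m$ has* type $\ell$ *if, for every affine subspace $A$, there is a convex set $K\subset S\cap A$ such that $(S\cap A)\setminus K$ is covered by at most $\ell$ proper affine subspaces of $A$.*

**Lemma 3.2.** *Convex sets have type 1. So does $S=\{x\mid (G(x),H(x))\in C\}$ in each of the following cases:*

- *$C=C_{VC}$, $H$ is affine and $G$ is convex;*
- *$C\in\{C_{CC},C_{KC},C_{XC}\}$, and $G$ and $H$ are affine.*

*Proof.* The first claim is clear. For the second, put $K_0:=S\cap\{G\le0\}$ if $C=C_{VC}$, and $K_0:=S\cap\{G=0\}$ otherwise. The sets $K_0$ and $S\cap\{H=0\}$ are convex, and $S\setminus K_0\subset\{H=0\}$.

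If $H$ vanishes identically on $A$, we take $K=S\cap A$. Otherwise we take $K=K_0\cap A$, since $A\cap\{H=0\}$ is then empty or a proper affine subspace of $A$. □

**Theorem 3.3.** *Let $S_1,\dots,S_N\subset\mathbb R^m$ have type $\ell$, and let $A$ be an affine subspace of dimension $k$ in which they have no common point. Then at most $\ell^k\,v(k+1)$ of them already have no common point in $A$.*

*Proof.* We argue by induction on $k$. If $k=0$, one set suffices.

Let $k\ge1$, and let $K_i\subset S_i\cap A$ be given by Definition 3.1. The $K_i$ have no common point. By Helly's theorem, there is $J_0$ with $|J_0|\le k+1$ and $\bigcap_{i\in J_0}K_i=\emptyset$.

A point of $A\cap\bigcap_{i\in J_0}S_i$ lies outside $K_i$ for some $i\in J_0$. It therefore lies in one of at most $\ell(k+1)$ proper affine subspaces $A'$ of $A$. For each $A'$, the induction hypothesis gives a set $J_{A'}$ of at most $\ell^{k-1}v(k)$ indices whose sets have no common point in $A'$.

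The sets indexed by $J_0\cup\bigcup_{A'}J_{A'}$ have no common point in $A$. Their number is at most $(k+1)(1+\ell^kv(k))\le\ell^kv(k+1)$. □

**Remark 1.** *Let $H_1,\dots,H_q\ge0$ describe a convex polygon with $q$ edges, and put $G_i:=\delta-H_i$. The vanishing constraints then read $H_i\in\{0\}\cup[\delta,\infty)$. For small $\delta>0$, every vertex is an isolated feasible point. So the number of connected components is unbounded in the plane. Yet, by Theorem 3.3, every infeasible system of affine vanishing constraints in the plane has an infeasible subsystem of at most 15 constraints.*

We now show that nothing is lost in this proof when $\ell=1$. Let $U:=\{0\}\cup[1,\infty)$. The condition $\varphi\in U$ is the vanishing constraint with $H=\varphi$ and $G=1-\varphi$.

**Lemma 3.4.** *For every $n\ge1$, there are affine functions $\varphi_1,\dots,\varphi_{v(n)}$ on $\mathbb R^{n-1}$ and points $y^1,\dots,y^{v(n)}$ such that:*

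1. *no point $y$ satisfies $\varphi_j(y)\in U$ for all $j$;*
2. *$\varphi_j(y^k)\in U$ whenever $j\ne k$;*
3. *for some index $j_0$, we have $\varphi_{j_0}(y^{j_0})=-1$, and $y^{j_0}$ is the only point with $\varphi_j(y)\in U$ for all $j\neq j_0$.*

*Proof.* We call the $y^k$ witnesses. For $n=1$, the space is a point and we take $\varphi_1=-1$.

Let $n\ge2$. We work in the $(n-1)$-dimensional affine space
$$
A:=\{y\in\mathbb R^n\mid y_1+\dots+y_n=n-\tfrac12\}.
$$
The first $n$ functions are the coordinates $y_1,\dots,y_n$. The witness of the $i$-th coordinate is the point whose $i$-th entry is $\frac12$ and whose other entries are $1$.

For each $i$, the space $A_i:=\{y\in A\mid y_i=0\}$ has dimension $n-2$. Its subset
$$
O_i:=\{y\in A_i\mid y_j>1\text{ for all }j\ne i\}
$$
is relatively open and non-empty, because $n-\frac12>n-1$. By an affine bijection, we place in $A_i$ a copy of the system for $n-1$, with all its witnesses in $O_i$. We now have $n+n\,v(n-1)=v(n)$ functions and witnesses.

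It remains to extend the functions of the $i$-th copy from $A_i$ to $A$. We take any affine extension and add $My_i$, which changes nothing on $A_i$. Every witness that does not belong to the $i$-th copy has $y_i\ge\frac12$. So, for $M$ large, the extended functions are at least $1$ at all these witnesses.

Property 2 follows. Indeed, a function of the $i$-th copy takes a value in $U$ at the other witnesses of that copy by induction, and at the remaining witnesses by the choice of $M$. A coordinate $y_i$ is $0$ or at least $1$ at every witness except its own.

For property 1, suppose that all the coordinates of $y\in A$ lie in $U$. Their sum is less than $n$, so $y\in A_i$ for some $i$. Then $y$ violates a constraint of the $i$-th copy.

For property 3, we take the index $j_0$ of the first copy. By the same argument, a point that satisfies all the other constraints lies in $A_1$. It equals $y^{j_0}$ by induction. □

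**Example 1.** *For $n=2$, the construction gives, after homogenization,*
$$
f=-\tau,\quad H_1=y,\quad H_2=\tfrac32\tau-y,\quad H_3=4y-\tau,\quad H_4=5\tau-4y,\quad G_j=\tau-H_j .
$$
*The origin minimizes $f$ under these four vanishing constraints. If constraint $1$, $2$, $3$ or $4$ is deleted, then $(\frac12,1)$, $(1,1)$, $(0,1)$ or $(\frac32,1)$, respectively, is a feasible descent direction.*

### 3.2 Complementarity, kink and cross constraints

With affine data, each of these constraints describes the intersection of a convex set with the quadric $GH=0$. A certificate has to pay for the quadrics, and then for the convex sets on each component of their common zero set. The next lemma bounds the two costs together.

Let $W$ be a linear space of quadratic forms on $\mathbb R^n$ that is spanned by products of two linear forms. Its zero set $Z$ is a finite union of linear subspaces. We call the maximal non-zero subspaces contained in $Z$ its *components*, and we set
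$$
w(Z):=\sum_{E\text{ component of }Z}2^{\dim E-1}.
$$

**Lemma 3.5.** *For $n\ge1$, it holds that*
$$
\dim W+w(Z)+\max(\dim Z,1)\le 2^{n-1}+n .
\tag{3}
$$

*Proof.* If $W=0$, then $Z=\mathbb R^n$ and (3) is an equality. If $Z=\{0\}$, then $w(Z)=0$ and $\dim W\le n+\binom n2\le n+2^{n-1}-1$. These two cases cover $n=1$.

We proceed by induction, assuming $n\ge2$ and $\delta:=\dim Z\ge1$. Let $ab\in W$ be a non-zero product of linear forms.

*First case: $a$ and $b$ are proportional.* Then $Z\subset\ker a$. A quadratic form that vanishes on $\ker a$ is the product of $a$ and a linear form. So restriction to $\ker a$ lowers $\dim W$ by at most $n$. By induction, the left side of (3) is at most $n+2^{n-2}+n-1$. This suffices, since $n-1\le2^{n-2}$.

*Second case: $a$ and $b$ are independent.* Put $E_a:=\ker a$, $E_b:=\ker b$ and $E_0:=E_a\cap E_b$. For $s\in\{a,b,0\}$, let $m_s$ be the dimension of the restriction $W|_{E_s}$, and let $\delta_s:=\dim(Z\cap E_s)$. Since $Z\subset E_a\cup E_b$, we may assume $\delta=\delta_a\ge\delta_b\ge\delta_0$. We need three estimates.

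- A quadratic form that vanishes on $E_a\cup E_b$ is a multiple of $ab$. Moreover, the pairs in $W|_{E_a}\times W|_{E_b}$ that agree on $E_0$ form a space of dimension $m_a+m_b-m_0$. Hence
$$
\dim W\le1+m_a+m_b-m_0 .
$$

- Take a basis of $W|_{E_0}$ made of products, and choose one factor in each. The common kernel of these $m_0$ linear forms in $E_0$ lies in $Z$. Hence
$$
m_0\ge n-2-\delta_0 .
$$

- Let $\eta:=1$ if $\delta_0=\delta_b\ge1$, and $\eta:=0$ otherwise. Then
$$
w(Z)\le w(Z\cap E_a)+w(Z\cap E_b)-\eta .
$$
Indeed, every component of $Z$ is a component of $Z\cap E_a$ or of $Z\cap E_b$. If $\eta=1$, some component of $Z\cap E_b$ lies in $E_a$. Either it is not a component of $Z$, or it is counted twice on the right.

The induction hypothesis on $E_a$ and on $E_b$ gives
$$
m_a+w(Z\cap E_a)+\delta\le2^{n-2}+n-1,\qquad m_b+w(Z\cap E_b)\le2^{n-2}+n-1-\max(\delta_b,1).
$$
Combining all these inequalities, we obtain
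$$
\dim W+w(Z)+\delta\le2^{n-1}+n+\big(1+\delta_0-\max(\delta_b,1)-\eta\big).
$$
The last bracket is non-positive if $\delta_0<\max(\delta_b,1)$. Otherwise $\delta_0=\delta_b\ge1$, so $\eta=1$ and the bracket is zero. □

**Theorem 3.6.** *Let $S_i=D_i\cap\{x\mid a_i(x)b_i(x)=0\}$ for $1\le i\le N$, where $D_i\subset\mathbb R^m$ is convex and $a_i,b_i$ are affine. If the $S_i$ have no common point, then at most $2^m+m$ of them already have no common point.*

*Proof.* We identify $\mathbb R^m$ with the hyperplane $A=\{\tau=1\}$ of $\mathbb R^{m+1}$, and we extend $a_i$ and $b_i$ to linear forms. Let $W$ be the span of the products $a_ib_i$, and let $Z$ be its zero set. Choose $J_0$ so that the products with $i\in J_0$ form a basis of $W$. Then $\bigcap_{i\in J_0}S_i\subset Z\cap A$.

Let $E$ be a component of $Z$ that meets $A$. The affine space $E\cap A$ has dimension $\dim E-1$, and every $S_i\cap E=D_i\cap E$ is convex. By Helly's theorem, there is a set $J_E$ of at most $\dim E\le2^{\dim E-1}$ indices whose sets have no common point in $E\cap A$.

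The sets indexed by $J_0\cup\bigcup_EJ_E$ have no common point. Their number is at most $\dim W+w(Z)$, which is at most $2^m+m$ by Lemma 3.5 with $n=m+1$. □

Convex sets are covered by taking $a_i=0$. The bound is attained by the classical example for Doignon's theorem [9], once integrality is written with degenerate constraints.

**Example 2.** *Let $C\in\{C_{CC},C_{KC},C_{XC}\}$. Consider the $m+2^m$ constraints*
$$
(y_i,1-y_i)\in C\quad(1\le i\le m),\qquad \sum_{u_i=0}y_i+\sum_{u_i=1}(1-y_i)\ge\tfrac12\quad(u\in\{0,1\}^m).
$$
*The pairs force $y\in\{0,1\}^m$, and the inequality indexed by $u$ excludes $y=u$. So there is no solution. If that inequality is deleted, $u$ is a solution. If the $i$-th pair is deleted, the point with $y_i=\frac12$ and all other entries $0$ is a solution.*

## 4 Certificates of Optimality

### 4.1 B-stationarity

The following theorem is our main result.

**Theorem 4.1.** *Let $x^*$ be a B-stationary point of (1).*

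1. *There is a certificate at $x^*$ with at most $\lfloor e\,n!\rfloor-1$ constraints.*
2. *If no vanishing constraint is biactive at $x^*$, there is a certificate with at most $2^{n-1}+n-1$ constraints.*

*Both bounds are attained for every $n\ge1$ by problems with linear data. The first is attained with vanishing constraints only. The second is attained with inequalities and any one of the three other families.*

*Proof.* We may assume $\nabla f(x^*)\ne0$ and use (2). By Lemma 3.2, every $S_i$ has type 1. Theorem 3.3 with $A=A_f$ and $k=n-1$ gives the bound $v(n)$.

In the second case, the sets $S_i\cap A_f$ have the form required in Theorem 3.6, with $m=n-1$. This gives the second bound.

For sharpness, we homogenize the systems of Lemma 3.4 and Example 2. They have no solution, while each of their proper subsystems has one. By Lemma 2.2, the origin is B-stationary and its only certificate is the set of all constraints. □

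### 4.2 Global optimality

For convex data, the same theorems apply to the constraints themselves, without linearization.

**Corollary 1.** *Assume that $f$, the $g_i$ and the functions $G_i$ of the vanishing constraints are convex, and that all the other $G_i$ and all the $H_i$ are affine. Then a global minimizer $x^*$ of (1) remains a global minimizer under some set of at most $\lfloor e\,(n+1)!\rfloor-2$ of the constraints. Without vanishing constraints, $2^n+n-1$ constraints suffice. Both bounds are attained.*

*Proof.* The constraint sets and the convex set $\{f<f(x^*)\}$ have no common point in $\mathbb R^n$. Theorems 3.3 and 3.6 give a subfamily with no common point, of size at most $v(n+1)$ and $2^n+n$, respectively. It contains the level set, since $x^*$ belongs to all the other sets. This proves the bounds.

For sharpness, take the system of Lemma 3.4 in $\mathbb R^n$, delete the constraint $j_0$, and let $f:=-\varphi_{j_0}$. The only feasible point has $f=1$, and all the other witnesses have $f\le0$. So no further constraint can be deleted. Likewise, in Example 2 with $m=n$, delete the inequality indexed by $u=0$ and let $f:=-\sum_iy_i$. □

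### 4.3 Other planar cones

We now show that the behaviors in Table 1 are the only ones, up to exponential factors, for which a bound exists.

Let $C\subset\mathbb R^2$ be a finite union of convex polyhedral cones, and consider (1) with $C_i=C$ for all $i$. The definitions of Section 2 apply unchanged, and $S_i$ is still convex for $i\notin\mathcal I^{00}$. Let $h_C(n)$ be the supremum of the size of the smallest certificate, over all such problems in $n$ variables and all their B-stationary points.

Let $K$ be the closure of the interior of $C$. The set $C\setminus K$ is covered by finitely many lines through the origin, say by $\ell\ge1$ of them.

**Theorem 4.2.** *Let $n\ge2$.*

1. *If $C$ is convex, then $h_C(n)=n$.*
2. *If $C$ is not convex and $K=\emptyset$, then $2^{n-1}+n-1\le h_C(n)\le\ell^n$.*
3. *If $C$ is not convex and $K$ is non-empty and convex, then $v(n)\le h_C(n)\le\ell^{n-1}v(n)$.*
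4. *If $K$ is not convex, then $h_C(n)=\infty$.*

*Proof.* Case 1 follows from Helly's theorem and the problem $\min\{\sum_ix_i\mid x\ge0\}$.

*Upper bounds in cases 2 and 3.* Let $i\in\mathcal I^{00}$, and let $A$ be an affine subspace. If $F_i'(x^*)$ maps $A$ into a line through the origin, then $S_i\cap A$ is convex, because a closed cone contained in a line is convex. Otherwise, each of the $\ell$ lines has as preimage in $A$ the empty set or a proper affine subspace.

In case 3, this shows that $S_i$ has type $\ell$, and Theorem 3.3 applies.

In case 2, we have $\ell\ge2$. Let $A\subset A_f$ have dimension $k$. Either all the sets $S_i\cap A$ are convex, and $k+1$ of them have no common point, or one of them is covered by $\ell$ proper affine subspaces of $A$. By induction on $k$, at most $1+\ell+\dots+\ell^k\le\ell^{k+1}$ of the $S_i$ have no common point in $A$. We conclude with $k=n-1$.

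*Lower bounds in cases 2 and 3.* We replace each degenerate constraint of Example 2, or of Lemma 3.4, by an equivalent group made of one $C$-constraint and some inequalities. A subsystem without solution must meet every group, so the bounds follow from Lemma 2.2.

In case 2, choose linearly independent $r,u\in C$ that make the smallest possible angle. Then $\alpha r+\beta u\in C$ together with $\alpha,\beta\ge0$ is equivalent to $(\alpha,\beta)\in C_{CC}$.

In case 3, choose $r_0\in C\setminus K$ and an interior point $u$ of $K$ that is linearly independent of $r_0$. Then $K\cap\operatorname{cone}(r_0,u)=\operatorname{cone}(u',u)$ for some $u'$ strictly between $r_0$ and $u$. Finitely many rays of $C$ lie in $\operatorname{cone}(r_0,u)$ outside $K$. Let $r$ generate the one closest to $u'$, and rescale $r$ and $u$ so that $u'=r+u$. Then $r+\beta u\in C$ together with $\beta\ge0$ is equivalent to $\beta\in U$.

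*Case 4.* Some segment with endpoints in $K$ leaves the closed set $K$. After a small perturbation, its endpoints $r$ and $u$ are linearly independent interior points of $C$. The part of the segment outside $K$ contains an interval, and only finitely many of its points lie in $C$. Hence the open set
$$
\Omega:=\{s>0\mid r+su\notin C\}
$$
is non-empty. Since $r$ and $u$ are interior points, $\Omega\subset[\alpha,\beta]$ for some $0<\alpha<\beta$.

Given $R>1$, finitely many dilates $\rho_j\Omega$ cover $[1,R]$. So the system
$$
1\le y\le R,\qquad r+(y/\rho_j)\,u\in C\quad\text{for all }j
$$
has no solution. The dilates kept in any subsystem without solution must still cover $[1,R]$. There are therefore at least $\log R/\log(\beta/\alpha)$ of them. We apply Lemma 2.2, add unused variables if $n>2$, and let $R\to\infty$. □

The or-constraint [14], given by $C_{OC}:=\{(a,b)\mid\min(a,b)\le0\}$, falls under case 4.

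## 5 The Complexity of Testing B-Stationarity

In this section, the input consists of the gradients at $x^*$, assumed rational, together with the family of each constraint and the signs of the constraint functions at $x^*$. We denote its encoding length by $L$.

### 5.1 The algorithm

The proof of Theorem 3.3 is a bounded search tree. Given a linear subspace $E\subset\mathbb R^n$, we call $i$ *undecided on $E$* if $i\in\mathcal I^{00}$ and $\nabla H_i(x^*)$ is not orthogonal to $E$. We define polyhedral cones $K_i(E)\subset S_i\cap E$ as follows.

- If $i$ is not undecided, then $K_i(E):=S_i\cap E$.
- If $i$ is an undecided vanishing constraint, then $K_i(E):=\{d\in S_i\cap E\mid\nabla G_i(x^*)^Td\le0\}$.
- For any other undecided $i$, $K_i(E):=\{d\in S_i\cap E\mid\nabla G_i(x^*)^Td=0\}$.

> **Algorithm 1: Test($E$).**
>
> 1. Look for $d\in E\cap\bigcap_iK_i(E)$ with $\nabla f(x^*)^Td=-1$. If there is one, stop the whole computation and return $d$.
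> 2. Otherwise, take a basic Farkas multiplier for this linear system on $E$. Record the set $J_E$ of constraints in its support, so that $|J_E|\le\dim E$.
> 3. If $\dim E\ge2$, call Test($E\cap\nabla H_i(x^*)^\perp$) for each $i\in J_E$ that is undecided on $E$.

**Theorem 5.1.** *Test($\mathbb R^n$) solves fewer than $2\cdot n!$ linear programs and runs in time $n!\,L^{O(1)}$. It either returns a descent direction in $\bigcap_iS_i$, or the union of the recorded sets is a certificate of size at most $v(n)$. If no vanishing constraint is biactive, B-stationarity can also be decided with at most $2^{n-1}$ linear programs, in time $2^nL^{O(1)}$.*

*Proof.* A direction returned in step 1 lies in every $S_i$. Suppose that none is returned. A descent direction $d\in E\cap\bigcap_{i\in J_E}S_i$ lies outside $K_i(E)$ for some $i\in J_E$. This index is undecided on $E$, and $\nabla H_i(x^*)^Td=0$. Since $d\neq0$, we have $\dim E\ge2$, and $d$ lies in one of the subspaces of step 3.

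By induction on $\dim E$, the sets recorded during Test($E$) exclude all the descent directions in $E$, and their union has at most $v(\dim E)$ elements.

The largest number $N(k)$ of calls in dimension $k$ satisfies $N(1)=1$ and $N(k)\le1+kN(k-1)$. Hence $N(n)\le\sum_{k=1}^nn!/k!<2\cdot n!$. Every subspace is described by at most $n$ input gradients, so each call takes polynomial time.

The last claim follows from the usual two-way branching. If $F_i'(x^*)$ has rank 2 on $E$ for some $i\in\mathcal I^{00}$, we pass to $E\cap\nabla G_i(x^*)^\perp$ and $E\cap\nabla H_i(x^*)^\perp$, which cover $S_i\cap E$. Otherwise all the sets $S_i\cap E$ are convex polyhedral cones, and one linear program decides. The depth is at most $n-1$. □

### 5.2 Lower bounds

ETH states that, for some $c>0$, 3-SAT with $m$ variables cannot be solved in time $O(2^{cm})$.

In the problem $k\times k$ Permutation Clique, one is given a graph on $\{1,\dots,k\}^2$. The question is whether some permutation $\pi$ makes $(1,\pi(1)),\dots,(k,\pi(k))$ a clique. Lokshtanov, Marx and Saurabh proved that, under ETH, this problem has no algorithm running in time $2^{o(k\log k)}$ [13, Corollary 2.6].

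The system of Lemma 3.4 is too large to serve in a reduction. The next lemma obtains $k!$ isolated solutions from only $k^2$ vanishing constraints in $2k$ variables. Encoding choices by points in convex position in separate planes is a standard device, see [6]. The difficulty here is that, by Remark 1 and Theorem 3.3, no single plane can be reduced to many isolated points by vanishing constraints. We therefore couple the planes.

For $k\ge3$, let $w_s:=(2k)^s$. For $1\le s\le k$, we put
$$
P_s:=(w_s,w_s^2),\qquad\varphi_s(\xi,\zeta):=\zeta-2w_s\xi+w_s^2,\qquad\delta_s:=(w_s-w_{s-1})^2 .
$$
Let $\Pi$ be the convex hull of $P_1,\dots,P_k$.

**Lemma 5.2.** *The solutions $(p_1,\dots,p_k)\in(\mathbb R^2)^k$ of*
$$
p_i\in\Pi,\qquad\sum_{i=1}^kp_i=\sum_{s=1}^kP_s,\qquad\varphi_s(p_i)\in\{0\}\cup[\delta_s,\infty)\qquad(1\le i,s\le k)
\tag{4}
$$
*are exactly the permutations of $(P_1,\dots,P_k)$.*

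*Proof.* We have $\varphi_s(P_r)=(w_s-w_r)^2$, which is at least $\delta_s$ for $r\ne s$. So every permutation is a solution, and $P_s$ is the only zero of $\varphi_s$ in $\Pi$.

Conversely, take a solution. Suppose that $P_k,\dots,P_{s+1}$ have been found among the $p_i$, and let $I$ be the set of the $s$ remaining indices. Then $\sum_{i\in I}p_i=\sum_{r\le s}P_r$. Since $\varphi_s$ is affine,
$$
\sum_{i\in I}\varphi_s(p_i)=\sum_{r\le s}(w_s-w_r)^2\le(s-1)\,w_s^2<s\Big(1-\frac1{2k}\Big)^2w_s^2=s\,\delta_s .
$$
The strict inequality holds because $(1-\frac1{2k})^2>1-\frac1k\ge1-\frac1s$.

Hence $\varphi_s(p_i)<\delta_s$ for some $i\in I$. By (4), $\varphi_s(p_i)=0$, so $p_i=P_s$. We conclude by downward induction on $s$. □

**Theorem 5.3.** *Assume ETH, and consider problems (1) with linear data.*

1. *For inequalities and vanishing constraints, B-stationarity of the origin cannot be decided in time $2^{o(n\log n)}L^{O(1)}$.*
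2. *For inequalities and any one of the three other families, it cannot be decided in time $2^{o(n)}L^{O(1)}$.*

*Proof.* Take an instance of $k\times k$ Permutation Clique. For all non-adjacent vertices $(i,s)$ and $(j,r)$ with $i\ne j$, we add to (4) the inequality
$$
\varphi_s(p_i)+\varphi_r(p_j)\ge1 .
$$
At a solution of (4), both terms are non-negative integers. So this inequality fails exactly when $p_i=P_s$ and $p_j=P_r$. By Lemma 5.2, the system has a solution if and only if the instance is positive.

The system consists of $O(k^4)$ inequalities and $k^2$ vanishing constraints, the latter with $H=\varphi_s(p_i)$ and $G=\delta_s-H$. Its coefficients have $O(k\log k)$ bits. Its homogenization has $n=2k+1$ and $L=k^{O(1)}$. By Lemma 2.2, the origin is B-stationary if and only if the instance is negative. The first claim now follows from [13].

For the second claim, we encode a 3-SAT formula with $n-1$ variables by the pairs of Example 2 and one inequality for each clause, and we homogenize. □

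**Corollary 2.** *Assume ETH. No polynomial-time algorithm transforms every linear problem with vanishing constraints in $n$ variables, given with a feasible point, into a problem (1) and a feasible point such that:*

- *the new problem has no vanishing constraint and has $o(n\log n)$ variables;*
- *the new point is B-stationary if and only if the given one is.*

*Proof.* Such a transformation, followed by the last test of Theorem 5.1, would contradict Theorem 5.3. □

### 5.3 The regularized problems

We end with the regularization of Kanzow and Schwartz [12], which corresponds to $\psi\equiv t$ in the framework of [15]. It keeps the sign conditions, possibly relaxed, and replaces the condition on the product by $\min(G_i,H_i)\le t$. For a kink constraint, it also imposes $\min(-G_i,H_i)\le t$.

For each of the three families, the regularized set coincides near the point $(t,t)$ with $(t,t)+C_{OC}$. This reflex corner destroys the properties proved above.

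**Proposition 5.4.** *Fix a rational $t>0$ and one of the three families. Consider the regularized problems of all the problems with affine data made of inequalities and constraints of that family.*

1. *Even for $n=2$, there is no bound on the number of constraints that must be kept for a local minimizer to remain one.*
2. *Under ETH, local minimality cannot be decided in time $\gamma(n)L^{o(n)}$, for any computable function $\gamma$.*

*Proof.* Given linear forms $a_i$ and $b_i$, take $G_i:=t+a_i$ and $H_i:=t+b_i$. Near the origin, the regularized constraint is the or-constraint $\min(a_i,b_i)\le0$. So it suffices to treat linear or-constraints at the origin. The first claim is then given by the example in case 4 of Theorem 4.2.

For the second claim, take a graph on $\{1,\dots,N\}$ and an integer $k$. We use variables $(\xi_i,\zeta_i)$ for $1\le i\le k$, and we put $\chi_{i,s}:=\zeta_i-2s\xi_i+s^2$. For all $i$ and all $s\in\{1,\dots,N\}$, we impose
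$$
1\le\xi_i\le N,\qquad\chi_{i,s}\ge0,\qquad\big(\xi_i\le s\ \text{ or }\ \xi_i\ge s+1\big),\qquad\zeta_i-s^2\le2N|\xi_i-s| .
$$
The last condition is an or-constraint. The first and third conditions force $\xi_i\in\{1,\dots,N\}$. The second and fourth, with $s=\xi_i$, then force $\zeta_i=\xi_i^2$. Conversely, all such points are solutions, and they satisfy $\chi_{i,s}=(\xi_i-s)^2$.

We add $\chi_{i,s}+\chi_{j,r}\ge1$ whenever $i\ne j$ and the vertices $s,r$ are equal or non-adjacent. The system has a solution if and only if the graph has a clique of size $k$. Its homogenization has $n=2k+1$. Under ETH, the clique problem cannot be solved in time $\gamma(k)N^{o(k)}$ for any computable $\gamma$ [7], and the claim follows from Lemma 2.2. □

## Conclusion

The families of degenerate constraints in (1) share one theory of M-stationarity, but B-stationarity separates them. In $n$ variables, certificates need up to $2^{n-1}+n-1$ constraints for complementarity, kink and cross constraints, and up to $\lfloor e\,n!\rfloor-1$ when vanishing constraints are present. Under ETH, the same gap appears in the cost of testing B-stationarity. The bounds do not depend on the number of constraints, so they are informative when this number is large compared with $n$.

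We have not determined the exact value of $h_C(n)$ for the other cones in cases 2 and 3 of Theorem 4.2. We also do not know whether a transformation as in Corollary 2 exists with $O(n\log n)$ variables.
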